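\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\PoF}{\mathrm{PoF}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Fair Resource Allocation under Lower Tail Inequalities: \\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the division of a fixed supply among groups with random demands.
Mettanant and Fakcharoenphol [arXiv 2021] proved that the Price of Fairness (PoF) is near 1 whenever no group's demand is likely to fall far below its mean.
We prove their theorem in a few lines, with no case analysis.
One pointwise inequality eliminates the supply from the problem and bounds both fairness and utilization through a single number, the availability at the mean.
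The same inequality handles binomial, Poisson, and normal demands without tail estimates.
By a separate argument, we also find the exact worst-case PoF under their hypothesis.
\end{abstract}

\section{Introduction}

When a resource must be divided before demand is known, serving as many people as possible can conflict with giving everyone in need a similar chance of service.
Elzayn {\em et al.}~\cite{Elzayn} formalized this conflict and studied how to learn good allocations.
Donahue and Kleinberg~\cite{DK} took the demand distributions as given and bounded the Price of Fairness, the factor of utilization lost when the groups' chances of service must agree to within $\alpha$.
For a divisible resource and arbitrary distributions, their bound is $1/\alpha$.

Mettanant and Fakcharoenphol~\cite{MF} obtained the bound $1/(1-\alpha)$ for demands with small lower tails, by dividing the supply in proportion to mean demand.
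Their proof, the only one we know of, is elementary.
It distinguishes two ranges of the supply, estimates availability, fairness, and utilization in each, and then recombines the ranges.
This takes seven lemmas and a corollary.

This paper replaces that analysis with one observation: relative to constant demand, a random demand is served worst when it receives exactly its mean.
Only this one allocation level has to be examined, whatever the supply.
The resulting lemma holds for all demand distributions and gives fairness and utilization together.
The tail hypothesis is then used once, in Markov's inequality.

Our ingredients have precedents.
The allocation and the upper bound on the optimum are those of~\cite{MF}, and a Markov-type estimate appears in both of their cases.
Our pointwise inequality expresses the familiar concavity and monotonicity of expected sales in the newsvendor problem.
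Bounds through the mean absolute deviation, as in Section~\ref{sect:specific}, go back to Ben-Tal and Hochman~\cite{BH}; Boonstra {\em et al.}~\cite{BEL} apply them to several items sharing a budget.
Manshadi {\em et al.}~\cite{MNR} also measure against constant demand, in a sequential rationing model.
Our contribution is the short route from these ideas to the theorem, together with the tight bound in Section~\ref{sect:tight}.

Section~\ref{sect:def} gives the model and the theorem, and Section~\ref{sect:examples} motivates the argument.
The entire proof is in Sections~\ref{sect:lemma} and~\ref{sect:pof}, and it relies on no cited result.
Section~\ref{sect:tight} sharpens the bound, and Section~\ref{sect:specific} treats particular distributions.

\section{Problem definitions and review of Mettanant and Fakcharoenphol's result}
\label{sect:def}

Group $i\in\{1,\ldots,K\}$ has a random number $C_i\geq 0$ of candidates, with mean $0<\mu_i<\infty$.
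Write $Z=\sum_i\mu_i$.
An {\em allocation} of a supply $R>0$ is a vector $\vv$ of nonnegative reals with sum $R$.
The {\em availability} for group $i$, the {\em utilization}, and the {\em fairness} are
\[
q_i(v)=\frac{\E[\min(C_i,v)]}{\mu_i},\qquad
U(\vv)=\sum_i\mu_i\,q_i(v_i),\qquad
Q(\vv)=\max_{i,j}|q_i(v_i)-q_j(v_j)|.
\]
Call $\vv$ {\em $\alpha$-fair} if $Q(\vv)\leq\alpha$.
With $U^*$ denoting the largest utilization of any allocation,
\[
\PoF(\alpha)=\frac{U^*}{\max\{U(\vv):\vv\text{ is an $\alpha$-fair allocation}\}}.
\]
The {\em mean-weighted allocation} is $v_i=R\mu_i/Z$.

For $0<\epsilon,\delta<1$, the demands satisfy the {\em $(\epsilon,\delta)$-lower deviation inequality} if
\begin{equation}
\label{eq:tail}
\Pr[C_i\leq(1-\epsilon)\mu_i]\leq\delta\qquad\text{for every } i.
\end{equation}
Here is the result to be proved.

\begin{theorem}[Theorem 2 from~\cite{MF}]
\label{thm:main}
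Assume~\eqref{eq:tail} with $\epsilon+\delta<1$, and let $\alpha\geq\epsilon+\delta$.
Then $\PoF(\alpha)\leq 1/(1-\alpha)$ for $\alpha<1$.
If $\epsilon+\delta\leq1/2$, then also $\PoF(\alpha)\leq1+2\alpha$.
\end{theorem}

\section{Illustrative examples}
\label{sect:examples}

We revisit three demands of mean 1 discussed in~\cite{MF}.
Constant demand has availability $\min(v,1)$, the most that a demand of mean 1 can have.
Exponential demand has availability $1-e^{-v}$.
Its ratio to $\min(v,1)$ falls until $v=1$, where it equals $1-1/e$, and rises afterwards.
A demand that equals $k>1$ with probability $1/k$, and is zero otherwise, has availability $\min(v/k,1)$.
Here the ratio stays at $1/k$ until $v=1$ and then rises to 1.

Each time, the ratio attains its minimum at the mean.
As we show next, this holds for every distribution.

\section{General analysis of fairness and utilization}
\label{sect:general}

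Let
\[
\rho=\min_i q_i(\mu_i)
\]
be the lowest availability when every group receives its mean demand.
This number does not depend on $R$.

\subsection{Fairness and utilization}
\label{sect:lemma}

\begin{lemma}
\label{lemma:key}
For any demands and any supply, the mean-weighted allocation $\vv$ has $Q(\vv)\leq1-\rho$ and $U(\vv)\geq\rho\,U^*$.
\end{lemma}

\begin{proof}
Let $m=\min(1,R/Z)$.
Since $mC_i\leq C_i$ and $m\mu_i\leq v_i$,
\[
m\cdot\min(C_i,\mu_i)\leq\min(C_i,v_i).
\]
The right side has expectation at most $\min(\mu_i,v_i)=m\mu_i$.
Taking expectations and dividing by $\mu_i$ therefore gives
\[
\rho m\leq q_i(v_i)\leq m\qquad\text{for every } i.
\]
Hence $Q(\vv)\leq(1-\rho)m\leq1-\rho$ and $U(\vv)\geq\rho mZ=\rho\min(R,Z)$.
Finally, $U^*\leq\min(R,Z)$, as utilization exceeds neither the supply nor the expected demand.
\end{proof}

\subsection{The bound on PoF}
\label{sect:pof}

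\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $s=\epsilon+\delta$.
By~\eqref{eq:tail}, the nonnegative variable $\min(C_i,\mu_i)/\mu_i$ exceeds $1-\epsilon$ with probability at least $1-\delta$.
Its mean is $q_i(\mu_i)$, so
\[
\rho\geq(1-\epsilon)(1-\delta)\geq1-s.
\]
Since $s\leq\alpha$, Lemma~\ref{lemma:key} shows that the mean-weighted allocation is $\alpha$-fair and that $\PoF(\alpha)\leq1/(1-s)$.
This is at most $1/(1-\alpha)$ for $\alpha<1$.
For $s\leq1/2$ it is at most $1+2s\leq1+2\alpha$, because $1/(1-s)=1+s/(1-s)$.
\end{proof}

The proof also recovers the guarantees for the allocation itself in~\cite[Lemmas 5 and 8]{MF}: its fairness is at most $\epsilon+\delta-\epsilon\delta$, and its utilization is at least $(1-\epsilon-\delta)U^*$.

\subsection{The tight bound on PoF}
\label{sect:tight}

This subsection is a supplement and is not used elsewhere.
A different allocation removes $\epsilon$ from the bound.
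As in Donahue and Kleinberg's proof of their $1/\alpha$ bound~\cite[Theorem 1]{DK}, we cap an optimal allocation at availability $\alpha$ and hand the surplus back out.
The additional point is that, under~\eqref{eq:tail}, a unit that changes hands loses at most $\delta$ of its value.

\begin{theorem}
\label{thm:tight}
Assume~\eqref{eq:tail} and $\epsilon+\delta\leq\alpha<1$.
Then
\[
\PoF(\alpha)\leq\frac{1}{1-\delta(1-\alpha)}.
\]
For every such $\epsilon,\delta,\alpha$, this bound is best possible, even for two groups.
\end{theorem}

\begin{proof}
Each $q_i$ is continuous, concave, and nondecreasing, with $q_i(0)=0$ and limit 1.
It therefore increases strictly while below 1, and has a continuous inverse on $[0,1)$.
Let $a_i=q_i^{-1}(1-\alpha)$.
By~\eqref{eq:tail}, $q_i((1-\epsilon)\mu_i)\geq(1-\epsilon)(1-\delta)\geq1-\alpha$, so $a_i\leq(1-\epsilon)\mu_i$.
Thus the right derivative $\Pr[C_i>v]$ of $\E[\min(C_i,v)]$, which is always at most 1, is at least $1-\delta$ on $[0,a_i]$.

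Take an allocation $\ww$ with $U(\ww)=U^*$, and let $z_i=\min(w_i,q_i^{-1}(\alpha))$.
We apply $U$ and $Q$ to nonnegative vectors of any sum.
From $q_i(z_i)=\min(q_i(w_i),\alpha)\geq\alpha q_i(w_i)$ we get $U(\zz)\geq\alpha U^*$.

Now increase $\zz$ continuously, in two stages.
First give group $i$ the amount $\max(z_i,q_i^{-1}(t))$, as $t$ runs from $0$ to $1-\alpha$.
At time $t$, all availabilities lie in $[t,t+\alpha]$.
Then move linearly from $\max(z_i,a_i)$ to $\max(w_i,a_i)$.
In this stage, all availabilities lie in $[1-\alpha,1]$.
The sum is at most $R$ at the start and at least $R$ at the end, so we pass through an $\alpha$-fair allocation $\xx$ with $z_i\leq x_i\leq\max(w_i,a_i)$.

Let $y_i=\min(x_i,w_i)\geq z_i$ and $D=R-\sum_i y_i$.
The upper bound on the derivative gives $U^*\leq U(\yy)+D$.
Whenever $x_i>y_i$ we have $x_i\leq a_i$, so the lower bound on the derivative gives
\[
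U(\xx)\geq U(\yy)+(1-\delta)D\geq\delta\,U(\yy)+(1-\delta)U^*\geq(\delta\alpha+1-\delta)U^*.
\]

For tightness, take $R=1$ and $C_1=1$, and let $C_2$ be $M\geq1$ with probability $1-\delta$ and zero otherwise.
Then~\eqref{eq:tail} holds and $U^*=1$.
An allocation $\xx$ has availabilities $x_1$ and $x_2/M$, so $\alpha$-fairness forces $x_1\leq\alpha+1/M$.
Consequently $U(\xx)=1-\delta+\delta x_1\leq1-\delta(1-\alpha)+\delta/M$.
Let $M\to\infty$.
\end{proof}

\section{Results for specific distributions}
\label{sect:specific}

The applications in~\cite{MF} use a separate tail estimate for each family of distributions.
With Lemma~\ref{lemma:key}, the standard deviation $\sigma_i$ of $C_i$ is enough.
Since $\min(a,b)=(a+b-|a-b|)/2$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:mad}
q_i(\mu_i)=1-\frac{\E|C_i-\mu_i|}{2\mu_i}\geq1-\frac{\sigma_i}{2\mu_i}.
\end{equation}
This is Scarf's bound~\cite{Scarf} at the mean, with the proof of Gallego and Moon~\cite{GM}.

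\subsection{Binomial, Poisson, and normal distributions}

Fix $\alpha\in(0,1)$ and let $s=\min(\alpha,1/2)$.
By~\eqref{eq:mad}, we have $\rho\geq1-s$ as soon as $\sigma_i\leq2s\mu_i$ for every $i$.

Binomial and Poisson demands have $\sigma_i^2\leq\mu_i$, so $\mu_i\geq1/(4s^2)$ suffices.

Because a number of candidates cannot be negative, we interpret normal demand as $C_i=\max(N_i,0)$, where $N_i$ is normal with mean $\nu_i>0$ and standard deviation $\tau_i$.
Then $\mu_i\geq\nu_i$ and $\sigma_i^2\leq\E[(C_i-\nu_i)^2]\leq\tau_i^2$, so $\nu_i\geq\tau_i/(2s)$ suffices.

Lemma~\ref{lemma:key} and the inequality $1/(1-s)\leq1+2s$ now give an explicit form of~\cite[Theorem 3]{MF}.

\begin{theorem}
Let $\alpha\in(0,1)$ and $s=\min(\alpha,1/2)$.
Suppose each demand is binomial or Poisson with $\mu_i\geq1/(4s^2)$, or normal in the above sense with $\nu_i\geq\tau_i/(2s)$.
Then the mean-weighted allocation has $Q(\vv)\leq\alpha$ and $U(\vv)\geq(1-\alpha)U^*$, and $\PoF(\alpha)\leq1+2\alpha$.
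\end{theorem}

For $\alpha=0.1$, binomial demands of mean 25 qualify.
The condition $\mu_i\geq2\epsilon^{-2}\ln(1/\delta)$ of~\cite{MF}, with $\epsilon+\delta\leq0.1$, requires means above 460.

\subsection{Other examples}

Lemma~\ref{lemma:key} is informative even without concentration.
Exponential demands, for which~\cite{MF} report that their method gives no good bound, have $q_i(\mu_i)=1-1/e$.
If all groups are exponential, the PoF is known to be 1~\cite{DK}.
Our lemma allows them to be mixed with arbitrary groups having $\sigma_i\leq2\mu_i/e$, and gives $\PoF(\alpha)\leq e/(e-1)$ for all $\alpha\geq1/e$.

\end{document}
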